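# The price of projection in locating a gas emission source from non-aligned change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an aircraft crosses a gas plume repeatedly, every transect shows an epidemic change, and the change points differ between transects. Eckley, Kirch and Weber (2020) estimate the source after projecting the transects onto the direction of the change, and prove consistency. We determine how accurate any such method can be. Consider a linear plume, $d$ equally spaced transects of $N\ge d$ observations, standard Gaussian errors and positive changes of order $\delta$, with $\mathcal E=Nd\delta^2\ge1$. The minimax error attainable from a projection of rank $k$, fixed before the data are seen, has order
$$\frac1N+\frac1{\mathcal E}+\min\Big\{\frac1{\sqrt{k\mathcal E}},\frac d{k\mathcal E}\Big\}.$$
For every $k\ge2$, one explicit projection attains this rate without knowledge of the change sizes. Rank one is exceptional. If the change sizes are known only up to a fixed relative error, projecting onto a unimodal change direction gives the rate $\mathcal E^{-1/3}$ for $\mathcal E\le d^3$. Under the same uncertainty, every single direction loses a factor $\sqrt{\log d}$ at some signal strength, and this factor is sharp.

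## 1 Introduction

Projection is a standard way to aggregate information in multivariate change point analysis. Aston and Kirch (2018) study its efficiency for testing, Wang and Samworth (2018) estimate a sparse direction, and Xu and Rho (2026) use random directions. In this work all components change at the same time. With independent standard Gaussian errors and a known change direction, projecting onto that direction then loses no information about the change point.

Remote sensing leads to a different situation. In the surveys of Hirst et al. (2013), an aircraft crosses a methane plume at increasing distances from its source. Eckley, Kirch and Weber (2020), henceforth EKW, treat the crossings as components of a time series whose change points are functions of the source location. They propose a multivariate estimator and a projection estimator, and prove consistency of both. The projection estimator uses the decay of the concentration with distance. EKW argue, with support from simulations, that this improves precision and is fairly robust to misspecification. They mention an unknown decay as a possible extension.

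The closest subsequent work that we know of is by Cai and Wang (2023), who consider a change spreading through a network. For changes of equal size and known sign, they obtain the analogue of the usual rate $1/\mathcal E$ up to a logarithm. Their statistic realigns the components for each candidate source, so it needs the full data. We know of no earlier lower bound for projections of non-aligned changes.

In this article we give matching upper and lower bounds for projections of every rank, for a linear plume with Gaussian errors and equally spaced transects. There are three conclusions.

1. Even with the decay known exactly, a single projection increases the error by a factor of order $\min\{\sqrt{\mathcal E},d\}$ when $\mathcal E\le N$. If the signal in each transect is also large enough, the multivariate estimator of EKW avoids this loss.
2. A single projection loses more when the decay is only approximately known.
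3. A second projection removes this additional loss. From rank two onwards, knowing the decay does not improve the optimal rate.

Section 2 gives the model and the results, and Section 3 concludes. The tests behind our estimators are constructed in Appendix A. The main results are proved in Appendix B.

## 2 Change point analysis after projection

### 2.1 The plume model

Let $2\le d\le N$. We observe
$$X_i(t)=\mu_i+\Delta_i\mathbf 1\{F_\vartheta(i)<t/N\le G_\vartheta(i)\}+e_i(t),\qquad i=1,\dots,d,\quad t=1,\dots,N,$$
with independent standard normal errors and unknown $\mu\in\mathbb R^d$. For $\vartheta=(x,y,\beta)$ and $u_i=(i-1)/(d-1)$, the change points are
$$F_\vartheta(i)=x-\beta(y+u_i),\qquad G_\vartheta(i)=x+\beta(y+u_i).$$
Here $x$ is the crosswind position of the source, $y$ is its distance from the first transect, and $\beta$ determines the opening angle.

The parameter set $\Theta\subset(0,1)\times(0,\infty)^2$ is a fixed compact box with non-empty interior, on which all change points lie in $(0,1)$. Fix $b>0$ such that on $\Theta$
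$$\beta\ge20b,\qquad \beta y\ge20b,\qquad F_\vartheta(i),G_\vartheta(i)\in[20b,1-20b].\tag{2.1}$$
Necessarily $\beta<1/2$ and $b<1/40$.

The nominal decay is a vector $a\in[1,\kappa]^d$, with $\kappa$ fixed. The strength is $\delta>0$, and we assume $\mathcal E=Nd\delta^2\ge1$ throughout. For fixed $\eta\in(0,1/2]$, the nested classes
$$\mathcal D_0=\{\delta a\},\qquad \mathcal D_\eta=\{\Delta:|\Delta_i-\delta a_i|\le\eta\delta a_i\text{ for all }i\},\qquad \mathcal D_+=[\delta/2,\infty)^d$$
describe a decay that is known, approximately known and unknown, respectively. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Theta,b,\kappa,\eta$.

### 2.2 Aggregation by projections

A projection of rank $k$ is a deterministic $k\times d$ matrix $V$ with orthonormal rows. It reduces the data to $Y(t)=VX(t)$, $t=1,\dots,N$. Any matrix with the same row space carries the same information. Define
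$$\mathcal R(V,\mathcal D)=\inf_{\widehat\vartheta}\ \sup_{\vartheta\in\Theta,\ \mu\in\mathbb R^d,\ \Delta\in\mathcal D}\mathrm E\|\widehat\vartheta-\vartheta\|,$$
where the infimum is over all estimators based on $Y$. We use three particular projections.

- The *matched projection* is $V_a=a^T/\|a\|$. This is the choice of EKW.
- The *block projection* $V_k$ is defined for $2\le k\le d$. Split $\{1,\dots,d\}$ into $K=\lfloor k/2\rfloor$ consecutive blocks whose sizes differ by at most one. For each block $B$, retain $\sum_{i\in B}X_i(t)$ and $\sum_{i\in B}iX_i(t)$. The rank is $2K\le k$.
- The *endpoint projection* $V_*$ has rank one and uses only the clusters $\{i:u_i\le b\}$ and $\{i:u_i\ge1-b\}$. If $i$ is the $n$th index from the nearer end of its cluster, put $z_i^*=\mathbf 1\{n=1\}+(n\log d)^{-1/2}$. Put $z_i^*=0$ elsewhere and $V_*=z^{*T}/\|z^*\|$.

### 2.3 Bounds for the estimation of the source

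Let
$$\psi_k=\frac1N+\frac1{\mathcal E}+\min\Big\{\frac1{\sqrt{k\mathcal E}},\frac d{k\mathcal E}\Big\}.$$
Apart from the sampling limit $1/N$, this has order $1/\mathcal E$ for $\mathcal E\le k$, order $(k\mathcal E)^{-1/2}$ for $k\le\mathcal E\le d^2/k$, and order $d/(k\mathcal E)$ thereafter.

**Theorem 2.1.** *Let $1\le k\le d$. Every projection $V$ of rank at most $k$ satisfies $\mathcal R(V,\mathcal D_0)\ge c\psi_k$. This remains true if a different deterministic projection of rank at most $k$ is used at each time point.*

**Theorem 2.2.** *Let $2\le k\le d$. There is an estimator based on $V_kX$, depending on neither $a$ nor $\delta$, whose risk over $\mathcal D_+$ is at most $C\psi_k$. Hence $\mathcal R(V_k,\mathcal D)\asymp\psi_k$ for each of the three classes.*

The next theorem shows that the restriction $k\ge2$ is necessary.

**Theorem 2.3.** *For projections of rank one, the following hold.*

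*(a) $\mathcal R(V_a,\mathcal D_0)\asymp\psi_1$.*

*(b) If $a$ is unimodal (for instance constant) and $\mathcal E\le d^3$, then*
$$\mathcal R(V_a,\mathcal D_\eta)\asymp\mathcal R(V_a,\mathcal D_+)\asymp\mathcal E^{-1/3}.$$

*(c) For $\mathcal D=\mathcal D_\eta$ and for $\mathcal D=\mathcal D_+$,*
$$\inf_{\operatorname{rank}V=1}\ \sup_{\delta:\,\mathcal E\ge1}\ \frac{\mathcal R(V,\mathcal D)}{\psi_1}\asymp\sqrt{\log d}.$$
*The upper bound is attained by $V_*$, with an estimator that depends on neither $a$ nor $\delta$.*

The decay used by EKW first rises and then falls, so it has the shape required in (b). Their multivariate estimator $\widehat\vartheta_M$ maximises $\sum_iS_\vartheta(i)^2$ over $\Theta$, where $S_\vartheta(i)$ is the sum of $X_i(t)-\bar X_i$ over the change region of $\vartheta$. A standard argument gives its rate.

**Proposition 2.1.** *There is a constant $C_0$ such that, if $N\delta^2\ge C_0$, the risk of $\widehat\vartheta_M$ over $\mathcal D_\eta$ is at most $C(1/N+1/\mathcal E)$.*

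Thus, for $C_0d\le\mathcal E\le N$, the worst-case risk of their projection estimator is at least $c\min\{\sqrt{\mathcal E},d\}$ times that of their multivariate estimator, even with the correct direction. This concerns orders of magnitude and does not contradict their simulations with $d=6$.

**Remark 2.1.** All the lower bounds already hold for estimating $y$ with $x,\beta,\mu$ known. Theorems 2.1–2.3 also hold for dependent centred Gaussian errors, provided the covariance matrix of the whole array has eigenvalues in $[1/\kappa,\kappa]$. Their proofs use only distances between Gaussian means and variances of linear statistics, and both then change by bounded factors.

### 2.4 Another look at the rates

This section is informal. Moving the source by $h$ affects at most $1+hd$ transects at any one time, and different transects at different times. One weight vector cannot concentrate on all these groups. The squared distance between the projected means is therefore at most of order
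$$J_k(h)=\mathcal Eh\min\{1,k(h+1/d)\},$$
compared with $\mathcal Eh$ for the full data. The solution $h_k$ of $J_k(h)=1$ satisfies $h_k\le1$ and $1/N+h_k\asymp\psi_k$. The proofs use this notation.

In one projected series, a movement of the source can be imitated by a small alteration of the change sizes. The imitation fails only where the weights vary on the scale of the movement. A unit vector has a bounded amount of such variation to share among about $\log d$ scales, which explains Theorem 2.3(c).

With two series, transect $i$ produces jumps $\Delta_i$ and $i\Delta_i$. Their ratio identifies the transect whatever $\Delta_i$ is. This is the principle of the sum and difference channels in monopulse radar (Sherman and Barton, 2011). Lemma A.2(c) exploits it even when no individual jump is detectable.

## 3 Conclusions

In the model considered here, the matched projection is rate optimal among single projections if the decay is known exactly. For $\mathcal E\le N$, however, retaining the full-data rate requires rank of order $\min\{d,\mathcal E\}$. If the decay is uncertain, the plain and distance-weighted sums of the transects together achieve the rate that the matched projection achieves with exact knowledge.

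We have not optimised constants, and our estimators are designed to establish rates. The lower bounds do not cover projections selected from the data, or methods that shift the transects in time before adding them.

# Appendix

## A Test procedures behind the estimators

Let $\varrho(\vartheta,\vartheta')\le1$ be the largest distance between corresponding change points. It is a norm of the difference of the vectors $(x,\beta y,\beta)$. It does not depend on $d$ and is equivalent to Euclidean distance on $\Theta$.

Let $\mathcal M(\vartheta,r)$ be the set of mean arrays $\mu_i+\Delta_i\mathbf 1\{f_i<t/N\le g_i\}$ with $\mu\in\mathbb R^d$, $\Delta\in\mathcal D$, and $f_i,g_i\in N^{-1}\mathbb Z$ within $r$ of $F_\vartheta(i),G_\vartheta(i)$. For a pair $\vartheta\ne\vartheta'$ we write
$$h=\varrho(\vartheta,\vartheta'),\qquad r=bh/4.$$
A *test for the pair* is a test between $\mathcal M(\vartheta,r)$ and $\mathcal M(\vartheta',r)$ based on $Y$. "Under $\vartheta$" means for every member of $\mathcal M(\vartheta,r)$.

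The first lemma is a multiscale version of the constructions of Le Cam (1973) and Birgé (2006).

**Lemma A.1.** *Let $J>0$, with $J(h)/h$ non-decreasing and $J(h_*)=1$. Suppose every pair has a test with both error probabilities at most $e^{-cJ(h)}$. Then an estimator built from these tests alone has risk at most $C(1/N+h_*)$.*

**Proof.** For each dyadic $\lambda$, let $\pi_\lambda$ map $\Theta$ to a nearest point of a fixed maximal $\lambda$-separated subset. Take a maximal $1/N$-separated subset as the set of candidates.

For candidates $\theta,\theta'$ at distance $H\ge16/(bN)$, let $\lambda$ be the dyadic number in $(bH/64,bH/32]$. Choose a winner by the test for $\pi_\lambda\theta,\pi_\lambda\theta'$, whose distance $h$ lies in $[3H/4,5H/4]$. Let $T(\theta)$ be the largest distance from $\theta$ to a candidate that beats it, or zero if there is none. Let $\widehat\vartheta$ minimise $T$.

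Let $\theta_*$ be a candidate within $1/N$ of the truth. If $\widehat\vartheta$ and $\theta_*$ are compared, one beats the other. Hence
$$\varrho(\widehat\vartheta,\theta_*)\le16/(bN)+T(\theta_*).$$
In each comparison involving $\theta_*$, the true mean belongs to $\mathcal M(\pi_\lambda\theta_*,bh/4)$, because $\lambda+2/N\le5bH/32\le bh/4$. For fixed $\lambda$, these comparisons use at most $C$ distinct tests, by packing in three dimensions. Since $\lambda\le h$ and $H\le C\lambda$,
$$\mathrm ET(\theta_*)\le C\sum_{\lambda\text{ dyadic}}\lambda e^{-cJ(\lambda)}\le Ch_*.$$
The last step uses $J(\lambda)\ge\lambda/h_*$ for $\lambda\ge h_*$. ∎

A *contrast* is a Lipschitz map $W$ from $[0,1]$ to the row space of $V$ with $W(0)=W(1)$. The statistic
$$L_W=\sum_{t=1}^N\big\langle W(t/N)-W((t-1)/N),X(t)\big\rangle$$
is Gaussian and is a function of $Y$. Write $\|\dot W\|^2=\int_0^1\|\dot W(s)\|^2ds$. Telescoping and the Cauchy–Schwarz inequality give
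$$\mathrm EL_W=\sum_i\Delta_i\{W_i(g_i)-W_i(f_i)\},\qquad \operatorname{var}L_W\le\|\dot W\|^2/N.\tag{A.1}$$

We say that $\vartheta'$ is *certified against $\vartheta$ with strength $J$* if there is a contrast, not depending on $\delta$, for which $\sqrt N L_W/\|\dot W\|$ has mean at most $0$ under $\vartheta$ and at least $\sqrt J$ under $\vartheta'$. The threshold $\sqrt J/2$ then gives a test with errors at most $e^{-J/8}$. If each parameter is certified against the other, the sign of the difference of the two normalised statistics gives the same error bound. This second test does not use $\delta$.

**Lemma A.2.** *Let $\mathcal D\subset\mathcal D_+$. In (a)–(d), split the indices into $K$ consecutive blocks whose sizes differ by at most one. Suppose that, for some $z\in[1,\kappa]^d$, the row space contains the restriction of $z$ to each block. Then $\vartheta'$ is certified against $\vartheta$ with strength*

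*(a) $c\mathcal E$, if $|x-x'|\ge b$;*

*(b) $c\mathcal EKh/d$, if $h\le b/d$;*

*(c) $c\mathcal Eh^2/(h+1/K)$, if $|x-x'|<b$ and $V$ is the block projection for these blocks;*

*(d) $c\mathcal Eh^3$, after possibly exchanging $\vartheta$ and $\vartheta'$.*

*(e) If $V=V_*$, then $\vartheta'$ is certified against $\vartheta$ with strength $c\mathcal Eh(1/d+h/\log d)$.*

**Proof.** Denote the change points of the two parameters by $F_i,G_i$ and $F_i',G_i'$. Their differences are affine in $u_i$. After reversing time if necessary, we have $G'_{i_0}-G_{i_0}=\sigma h$ for some $i_0\in\{1,d\}$ and $\sigma=\pm1$. The slope of $G_i'-G_i$ in $u_i$ is at most $2h$ in absolute value, so (2.1) gives
$$\sigma(G_i'-G_i)\ge h/2\quad\text{whenever }|G_i'-G'_{i_0}|\le5b.\tag{A.2}$$
The set $I=\{i:|G_i'-G'_{i_0}|\le b\}$ has at least $bd$ elements.

If $|x-x'|<b$, then under either hypothesis all $f_i$ lie to the left of $G'_{i_0}-3b$. In that case the contrasts used for (b)–(d) vanish at every $f_i$.

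(a) Let $w(s)=\operatorname{sign}(x'-x)\{s-(x+x')/2\}^2$ on $[b,1-b]$, extended linearly to zero at $0$ and $1$. Then
$$w(g_i)-w(f_i)=\operatorname{sign}(x'-x)(g_i-f_i)(g_i+f_i-x-x').$$
This is non-positive under $\vartheta$ and at least $c$ under $\vartheta'$. For $W=zw$, the mean under $\vartheta'$ is at least $c\delta d$, and $\|\dot W\|^2\le Cd$.

(b) Here $|x-x'|\le h<b$. For $i$ in block $B$, put
$$W_i(s)=z_i\sum_{j\in B\cap I}(h/4-|s-G_j'|)_+.$$
Consecutive change points are at least $20h$ apart. Hence the tents have disjoint supports and, by (A.2), vanish at every $g_i$ under $\vartheta$. Under $\vartheta'$, all terms in (A.1) are non-negative, and $W_i(g_i)\ge h/8$ for $i\in I$. The mean is therefore at least $c\delta dh$, whereas $\|\dot W\|^2\le Ch\sum_B|B|^2\le Chd^2/K$.

(c) Put $\ell=b(h+1/K)/2\le b$ and
$$\chi_B(s)=\big(1-\operatorname{dist}(s,\{G_j':j\in B\cap I\})/\ell\big)_+,$$
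with $\chi_B=0$ if $B\cap I$ is empty. Define
$$W_i(s)=\{\sigma(s-G_i)-r\}\chi_B(s),\qquad i\in B.$$
This is affine in $i$ on each block, so $W(s)$ lies in the row space.

Under $\vartheta$ we have $W_i(g_i)\le0$ for every $i$. Under $\vartheta'$, if $\chi_B(g_i)>0$ then $|G_i'-G'_{i_0}|\le3b$. By (A.2), the first factor of $W_i(g_i)$ is then at least $h/2-2r\ge h/4$. Moreover, $\chi_B(g_i)\ge1-r/\ell\ge1/2$ for $i\in I$. So the mean is at least $c\delta dh$.

The support of $\chi_B$ lies in an interval of length $C\ell$, on which $|s-G_i|+r\le C\ell$ for $i\in B$. Thus $|\dot W_i|\le C$ and $\|\dot W\|^2\le Cd\ell$.

(d) By (a) we may assume $|x-x'|<b$. After exchanging the parameters if necessary, $G'_{i_0}$ is at distance $h$ from $[G_1,G_d]$. Take $W(s)=z\,(bh-|s-G'_{i_0}|)_+$. Its mean under $\vartheta$ is zero. At least $chd$ indices satisfy $|G_i'-G'_{i_0}|\le bh/4$, and for these $W_i(g_i)\ge bh/2$ under $\vartheta'$. The mean is thus at least $c\delta dh^2$, and $\|\dot W\|^2\le Cdh$.

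(e) For either parameter, the left and right change points of the two clusters span four intervals. These have length at most $b/2$ and are at least $19b$ apart. Let $Z$ be their union for $\vartheta$. We claim that some endpoint $p$ of an interval for $\vartheta'$ satisfies $\operatorname{dist}(p,Z)\ge2bh$.

This is clear unless all these endpoints are within $2b$ of $Z$. In that case, the lengths and gaps force each interval for $\vartheta'$ to have a unique nearest interval for $\vartheta$. This assignment is injective and preserves order, so it pairs corresponding intervals. By (A.2), both ends of the interval containing $G'_{i_0}$ are displaced by at least $h/2$ in direction $\sigma$. Its leading endpoint proves the claim.

Take $W(s)=\pm z^*(bh-|s-p|)_+$, with the plus sign if $p$ is a right change point and the minus sign otherwise. Its mean under $\vartheta$ is zero. Under $\vartheta'$, all terms in (A.1) are non-negative. Consider the $m=\lfloor bh(d-1)/2\rfloor+1$ indices at the end of the cluster corresponding to $p$. The tent is at least $bh/2$ at their change points, and their weights sum to at least $1+\sqrt{m/\log d}$. The mean is therefore at least
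$$c\delta h\big(1+\sqrt{hd/\log d}\big).$$
Finally, $\|z^*\|\le C$, so $\|\dot W\|^2\le Ch$. ∎

## B Proofs

The lower bounds use the two-point inequality. If two parameters differ by $h$ in the coordinate $y$, and their projected mean arrays are at Euclidean distance $D$, then the risk is at least $(h/2)\Phi(-D/2)$. Here $\Phi$ is the standard normal distribution function.

**Proof of Theorem 2.1.** Take $\mu=0$ and compare $(x,y,\beta)$ with $(x,y+h,\beta)$. Here $y$ is the lower end of its range, and $h=ch_k$ with $c\le1$ small enough that both parameters lie in $\Theta$.

Let $A_t$ be the set of transects whose means differ at time $t$. If $i\in A_t$, then
$$\beta(y+u_i)\le|t/N-x|\le\beta(y+u_i+h).$$
Thus $|A_t|\le1+hd$. If $x$ is drawn uniformly from its range, then also $P(i\in A_t)\le Ch$.

Let $v_{t,i}$ be the columns of the projection used at time $t$, so that $\sum_i\|v_{t,i}\|^2\le k$. Contractivity and the Cauchy–Schwarz inequality give
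$$\Big\|\sum_{i\in A_t}\Delta_iv_{t,i}\Big\|^2\le\kappa^2\delta^2\min\Big\{|A_t|,\ (1+hd)\sum_{i\in A_t}\|v_{t,i}\|^2\Big\}.$$
Sum over $t$ and average over $x$. For some $x$ we obtain
$$D^2\le CN\delta^2h\min\{d,k(1+hd)\}=CJ_k(h)\le C.$$
So the risk is at least $ch_k$.

For the term $1/N$, fix an integer $q$ such that the range of $\beta$ has length at least $1/q$. Since $N\ge d$, this range contains a $\beta$ with $\beta N/(d-1)\in q^{-1}\mathbb Z$. As $y$ varies, the law of the full data can then change only when $N(x+\beta y)$ or $N(x-\beta y)$ lies in $q^{-1}\mathbb Z$. It is therefore constant on an interval of length $c/N$. ∎

**Proof of Theorem 2.2.** Apply Lemma A.2 with $z=(1,\dots,1)^T$ and $K\asymp k$. Use part (a) if $|x-x'|\ge b$, part (b) if $h\le b/d$, and part (c) otherwise. In every case each parameter is certified against the other with strength $cJ_k(h)$. The resulting tests use neither $a$ nor $\delta$, and Lemma A.1 gives risk at most $C(1/N+h_k)$. ∎

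The lower bounds in Theorem 2.3 need two more lemmas. For $p\in\ell_2(\mathbb Z)$ and an integer $m\ge1$, consider the blocks $\{jm+1,\dots,(j+1)m\}$, $j\in\mathbb Z$. Put
$$s_j=\sum_{i=1}^mp_{jm+i},\qquad R_j(n)=\sum_{i=1}^np_{jm+i}-\frac nm s_j,$$
$$Q_m(p)=\frac1m\sum_j(s_j-s_{j-1})^2+\frac1{m^2}\sum_j\sum_{n=1}^mR_j(n)^2.$$
Then $Q_m^{1/2}$ is a continuous seminorm on $\ell_2(\mathbb Z)$. It controls how well a shift by $m$ transects can be imitated by altering the change sizes.

**Lemma B.1.** *If $p$ has finite support, there are $\xi_i\in[-\eta,\eta]$ such that*
$$U(l)=\sum_{i\le l}\{(1+\xi_i)p_i-p_{i-m}\}$$
*vanishes for all large $l$ and satisfies $\sum_lU(l)^2\le Cm^2Q_m(p)$.*

**Proof.** Let $M=\lceil2/\eta\rceil$, and call $j$ *rough* if $|s_j-s_{j-1}|>|s_j|/M$. Define
$$\omega_j=\min\{1,\operatorname{dist}(j+1,\{\text{rough indices}\})/M\},\qquad \zeta_j=\omega_js_j.$$
Since $\omega_{j-1}=0$ when $j$ is rough,
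$$|\zeta_j-\zeta_{j-1}|\le|\omega_j-\omega_{j-1}||s_j|+\omega_{j-1}|s_j-s_{j-1}|\le\eta|s_j|.$$
We can therefore give $\xi$ a constant value $\bar\xi_j\in[-\eta,\eta]$ on block $j$, with $\bar\xi_js_j=\zeta_{j-1}-\zeta_j$. Telescoping yields
$$U((j+1)m)=(1-\omega_j)s_j,$$
so $U$ vanishes eventually.

If $\omega_j<1$, there is a rough $j'$ with $|j-j'|\le M$. In that case
$$|s_j|\le|s_{j'}|+|s_j-s_{j'}|\le(M+1)\sum_{|l-j|\le M}|s_l-s_{l-1}|.$$
Consequently $\sum_jU(jm)^2\le C\sum_j(s_j-s_{j-1})^2$. Inside a block,
$$U(jm+n)=\Big(1-\frac nm\Big)U(jm)+\frac nmU((j+1)m)+(1+\bar\xi_j)R_j(n)-R_{j-1}(n).$$
Squaring and summing completes the proof. ∎

Part (a) of the next lemma is a discrete square function estimate in the spirit of Dorronsoro (1985).

**Lemma B.2.** *(a) For every $p\in\ell_2(\mathbb Z)$, $\sum_{m=1,2,4,\dots}Q_m(p)\le C\|p\|^2$.*

*(b) If $p$ is non-negative, unimodal and finitely supported, then $Q_m(p)\le4m\max_ip_i^2$ for all $m\ge1$.*

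**Proof.** (a) Let $\Pi_n$ average over the blocks of length $n$. The sequences $p^{(n)}=(\Pi_{n/2}-\Pi_n)p$, $n=2,4,\dots$, are orthogonal and sum to $p$. Let $m$ be dyadic.

If $n\le m$, then $p^{(n)}$ sums to zero on each block of length $n$. Hence its $s_j$ vanish, and each $R_j(\cdot)$ is a partial sum within one such block. The Cauchy–Schwarz inequality gives $Q_m(p^{(n)})\le(n/m)^2\|p^{(n)}\|^2$.

If $n\ge2m$, then $p^{(n)}$ takes constant values $\gamma_l$ on the blocks of length $n/2$. Hence its $R_j$ vanish, and
$$Q_m(p^{(n)})\le4m\sum_l\gamma_l^2=8(m/n)\|p^{(n)}\|^2.$$
Together these give
$$Q_m(p)^{1/2}\le3\sum_n\min\{m/n,n/m\}^{1/2}\|p^{(n)}\|.$$
Young's convolution inequality in the index $\log_2m$ proves (a).

(b) For the indicator of an interval, $\sum_j(s_j-s_{j-1})^2\le2m^2$. Also $|R_j|\le m$, and $R_j$ vanishes on all but two blocks. So $Q_m\le4m$. A sequence $p$ as in (b) is a non-negative combination of interval indicators with total weight $\max_ip_i$, and the triangle inequality applies. ∎

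**Proof of Theorem 2.3.** *Lower bounds.* The bound in (a) is Theorem 2.1. For (b) and (c) it suffices to treat $\mathcal D_\eta$. We may assume that $d$ exceeds a large constant, since otherwise these bounds also follow from Theorem 2.1.

Let $V=v^T$, and put $p_i=a_iv_i$ for $1\le i\le d$ and $p_i=0$ otherwise. With $\mu=0$ and $\xi$ from Lemma B.1, compare
$$\vartheta=(x,y,\beta),\quad \Delta_i=\delta a_i(1+\xi_i)\qquad\text{with}\qquad \vartheta'=\Big(x,y+\frac m{d-1},\beta\Big),\quad \Delta_i'=\delta a_i.$$
Both are admissible if $y$ is the lower end of its range and $m/d$ is at most a small constant.

Extend the formulae for the change points to $i>d$. The change region of transect $i$ under $\vartheta'$ is then exactly that of transect $i+m$ under $\vartheta$. These regions increase with $i$. Let $l(t)$ count those among the first $d+m$ regions of $\vartheta$ that do not contain $t/N$. Since $U(d+m)=0$, the projected means differ at time $t$ by
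$$\delta\sum_{i>l(t)}\{(1+\xi_i)p_i-p_{i-m}\}=-\delta U(l(t)).$$
This is zero if $l(t)\in\{0,d+m\}$. Every other value of $l(t)$ occurs at most $2\{\beta N/(d-1)+1\}\le4N/d$ times. By Lemma B.1,
$$D^2\le C\mathcal E(m/d)^2Q_m(p).\tag{B.1}$$

In (b), $p_i=a_i^2/\|a\|$ is unimodal and at most $\kappa^2/\sqrt d$. Lemma B.2(b) turns (B.1) into $D^2\le C\mathcal E(m/d)^3$. Take $m=\lceil cd\mathcal E^{-1/3}\rceil$ with $c$ small. Since $\mathcal E\le d^3$, we have $m\asymp d\mathcal E^{-1/3}$. Thus $D\le C$, and the risk is at least $c\mathcal E^{-1/3}$.

In (c), $\|p\|\le\kappa$. By Lemma B.2(a), some dyadic $m\in[d^{1/3},d^{2/3}]$ has $Q_m(p)\le C/\log d$. Choose $\delta$ so that $\mathcal E=(d/m)^2\log d$. Then $D\le C$, and the risk is at least
$$cm/d=c\sqrt{\log d/\mathcal E}.$$
For this choice, $1\le\mathcal E\le d^2\le N^2$, so $\psi_1\le3\mathcal E^{-1/2}$. This proves the lower bound in (c).

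*Upper bounds.* For (b), apply Lemma A.2(d) with $z=a$ and $K=1$, and then Lemma A.1. The risk over $\mathcal D_+$ is at most $C(1/N+\mathcal E^{-1/3})$, and $1/N\le1/d\le\mathcal E^{-1/3}$.

For (c), Lemma A.2(e) applies in both directions, so the tests use neither $a$ nor $\delta$. By Lemma A.1, the risk over $\mathcal D_+$ is at most
$$C\Big(\frac1N+\min\Big\{\sqrt{\frac{\log d}{\mathcal E}},\frac d{\mathcal E}\Big\}\Big)\le C\sqrt{\log d}\,\psi_1.$$

For (a), we need tests with errors at most $e^{-cJ_1(h)}$. Parts (b) and (d) of Lemma A.2 supply them for $h\le b/d$ and for $h\ge b$. Suppose $b/d<h<b$, and use the notation of that lemma's proof. Let $T=[G'_{i_0}-2b,G'_{i_0}+2b]$ and $W=aw$, where
$$\dot w=\sigma(\mathbf 1_T-4\cdot\mathbf 1_{[0,b]}).$$
Then $W(0)=W(1)$ and $\|\dot W\|^2\le Cd$.

Take any members of the two hypotheses, with change points $f_i,g_i$ and $f_i',g_i'$. Both have $\Delta=\delta a$, and $w(f_i)=w(f_i')$. If the interval between $g_i$ and $g_i'$ meets $T$, then (A.2) gives $\sigma(g_i'-g_i)\ge h/4$. Hence $w(g_i')-w(g_i)$ is non-negative for every $i$, and at least $h/4$ for $i\in I$.

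By (A.1), the two sets of possible means of $L_W$ are separated by $c\delta dh$. A threshold midway between them has errors at most $e^{-c\mathcal Eh^2}$, and $\mathcal Eh^2\ge cJ_1(h)$ in this range. Lemma A.1 completes the proof. ∎

**Proof of Proposition 2.1.** We may assume that $N$ is large. Let $I_i(\vartheta)\subset\{1,\dots,N\}$ be the change regions, and let $\vartheta_0$ be the true parameter. Abbreviate $I_i=I_i(\vartheta)$ and $I_i^0=I_i(\vartheta_0)$. Put $q_i=|I_i^0|/N\in[c,1-c]$ and
$$n(\vartheta,\vartheta')=\sum_in_i,\qquad n_i=|I_i(\vartheta)\triangle I_i(\vartheta')|.$$

The mean of $S_\vartheta(i)$ is $\Delta_iH_i$, where $H_i=|I_i\cap I_i^0|-q_i|I_i|$. Writing $H_i^0$ for its value at $\vartheta_0$, we have
$$H_i^0-H_i=(1-q_i)|I_i^0\setminus I_i|+q_i|I_i\setminus I_i^0|,$$
$$H_i^0+H_i=(1-q_i)|I_i\cap I_i^0|+q_i|(I_i\cup I_i^0)^c|\ge cN.$$
The variance $|I_i|(1-|I_i|/N)$ differs from its value at $\vartheta_0$ by at most $|I_i\triangle I_i^0|$. So, for $C_0$ large, the criterion $A(\vartheta)=\sum_iS_\vartheta(i)^2$ satisfies
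$$\mathrm EA(\vartheta_0)-\mathrm EA(\vartheta)\ge cN\delta^2n(\vartheta,\vartheta_0).\tag{B.2}$$
By (A.2) and (2.1), $n(\vartheta,\vartheta_0)\ge cNd\,\varrho(\vartheta,\vartheta_0)$ whenever $\varrho(\vartheta,\vartheta_0)\ge C/N$.

The Gaussian variable $S_\vartheta(i)-S_{\vartheta'}(i)$ has mean $O(\delta n_i)$ and variance at most $n_i$. The corresponding sum has mean $O(\delta N)$ and variance at most $4N$. Their centred product therefore has $L^p$ norm at most $C_pN\delta\sqrt{n_i}$. By independence and the Marcinkiewicz–Zygmund inequality, the increments of $A-\mathrm EA$ have $L^p$ norm at most $C_pN\delta\sqrt{n(\vartheta,\vartheta')}$ for $p\ge2$.

We use two results from van der Vaart and Wellner (1996, Theorem 2.6.4 and Corollary 2.2.5).

- A class of sets of bounded VC dimension has $L^2$ covering numbers at most $C\epsilon^{-C}$ for $0<\epsilon<1$, under every probability measure.
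- If the $L^p$ norms of the increments of a separable process are bounded by a semimetric with packing numbers $\mathcal N(\epsilon)$, its oscillation has $L^p$ norm at most $C_p\int_0^{\mathrm{diam}}\mathcal N(\epsilon)^{1/p}d\epsilon$.

The plumes are intersections of two half-planes in $(i,t)$, so they have bounded VC dimension. For $h\ge1/N$, those with $\varrho(\vartheta,\vartheta_0)\le h$ differ only within a set of $CNdh$ points. Apply the two results with the uniform measure on this set and a sufficiently large fixed $p\ge4$. The oscillation of $A-\mathrm EA$ over these plumes then has $L^p$ norm at most $CN\delta\sqrt{Ndh}$.

Together with (B.2), Markov's inequality gives
$$P\{h/2<\varrho(\widehat\vartheta_M,\vartheta_0)\le h\}\le C(\mathcal Eh)^{-p/2},\qquad h\ge C/N.$$
Multiplying by $h$ and summing over dyadic $h\ge C(1/N+1/\mathcal E)$ proves the proposition. ∎
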